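\documentclass{article}
\usepackage[letterpaper,margin=1.0in]{geometry}
\usepackage{amsmath,amssymb,amsthm,thmtools,thm-restate}

\declaretheorem[numberwithin=section]{theorem}
\declaretheorem[sibling=theorem]{lemma}
\declaretheorem[sibling=theorem]{proposition}
\declaretheorem[sibling=theorem]{definition}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\MC}{\mathsf{MC}}
\newcommand{\One}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Tr}{Tr}

\title{A Short Proof of Low-Degree Hardness for Planted Coloring}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We revisit the problem of deciding whether the vertices of $G(n,1/2)$ have been partitioned into $q$ or into $q+\ell$ planted cliques. Kothari, Vempala, Wein and Xu proved that low-degree polynomials fail at this task when $q^2 \ge \ell n^{1+\epsilon}$, by inductively bounding a family of recursively defined coefficients.

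We give a short, self-contained proof with no recursion and no induction. Each coefficient is an alternating sum of ratios of normalized chromatic polynomials, and under a rejection-sampling coupling its terms cancel in pairs outside a rare event. The argument also raises the degree from $o(\log n/\log\log n)^2$ to $(\epsilon \log n)^2/16$.

We also shorten the proof of the same authors' lower bound for refuting $q$-colorability when $q \ge n^{2/3+\epsilon}$, with the same gain in degree.
\end{abstract}

\section{Introduction}

In the \emph{planted coloring} problem, the vertices of $G(n,1/2)$ are split at random into $q$ classes, each class is turned into a clique, and the goal is to find the classes. They form a proper $q$-coloring of the complement graph. Efficient algorithms are known when the class size $n/q$ is somewhat larger than $\sqrt{n}$, just as for a single planted clique~\cite{AKS98}. Kothari, Vempala, Wein and Xu~\cite{KVWX23} asked whether the presence of many cliques lowers this barrier. They gave evidence that it does not, in the form of lower bounds against low-degree polynomials (see~\cite{Hop18,Wei25} for this model of computation).

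\paragraph{Two lower bounds: testing and refutation.}
The main theorem of~\cite{KVWX23} says that below the $\sqrt n$ barrier, low-degree polynomials cannot even determine the number of cliques: they fail to separate $q$ planted cliques from $q+1$. The difficulty in proving this is that neither distribution has independent edges, so there is no convenient orthogonal basis to work in. A second theorem, with an easier proof, says that low-degree polynomials cannot certify that $G(n,1/2)$ has no $q$-coloring when $q \ge n^{2/3+\epsilon}$.

\paragraph{Proof strategy: work with non-edges.}
Following Schramm and Wein~\cite{SW22}, the proof of the main theorem in~\cite{KVWX23} averages a polynomial over the hidden coloring. This averaging is triangular in the Fourier basis, and inverting it produces a recursion whose analysis takes up most of the proof. We start with the same averaging, and then use two observations.
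\begin{itemize}
\item[(I)] The averaging is \emph{diagonal} on products of non-edge indicators, because a set of non-edges survives the planting exactly when it is properly colored. To invert it, we just divide by the probability of a proper coloring.
\item[(II)] Dividing by a probability amounts to conditioning, and conditioning can be carried out by rejection sampling. An edge that never causes a rejection has no effect on the sample, and this gives all the cancellation we need.
\end{itemize}

\paragraph{Summary of results.}
We prove both theorems from scratch, over their full parameter ranges and for larger degree than before. The testing bound comes with an explicit non-asymptotic estimate. For the refutation bound we keep the strategy of~\cite{KVWX23} but change the planted distribution, so that the terms which had to be computed case by case are all zero.

\section{Results}

A graph on $[n]$ is encoded as $Y \in \{\pm 1\}^{\binom{n}{2}}$, with $+1$ for an edge and $-1$ for a non-edge. We view a set $\alpha$ of vertex pairs as a graph with $|\alpha|$ edges, write $V(\alpha)$ for the set of their endpoints, and put $Y^\alpha = \prod_{e \in \alpha} Y_e$. The monomials $Y^\alpha$ with $|\alpha| \le D$ are a basis for the polynomials of degree at most $D$ on graphs, and they are orthonormal under $G(n,1/2)$. Asymptotic notation refers to $n \to \infty$, and logarithms are natural.

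\subsection{Testing $q$ cliques versus $q+\ell$ cliques}

The model and the notion of success are those of~\cite{KVWX23}.

\begin{definition}[Multiple cliques]\label{def:MC}
To sample $Y \sim \MC(n,q)$, draw $Z \sim G(n,1/2)$ and an independent uniformly random coloring $\sigma: [n] \to [q]$. Set $Y_e = 1$ if the pair $e$ is monochromatic under $\sigma$, and $Y_e = Z_e$ otherwise.
\end{definition}

\begin{definition}[Weak separation of distributions]
A polynomial $f = f_n$ \emph{weakly separates} $\PP = \PP_n$ and $\QQ = \QQ_n$ if its two means differ and
$\sqrt{\max\{\Var_\PP[f],\Var_\QQ[f]\}} = O(|\EE_\PP[f] - \EE_\QQ[f]|)$.
\end{definition}

\begin{restatable}[Testing lower bound]{theorem}{thmtesting}\label{thm:testing}
Let $1 \le q < q+\ell \le n$, and let $\PP = \MC(n,q)$ and $\QQ = \MC(n,q+\ell)$. If $D \ge 1$ is an integer with
\[ \eta := 8D^2 \exp(3\sqrt{D}) \cdot \frac{\ell n}{q^2} \le 1, \]
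then every polynomial $f$ of degree at most $D$ satisfies
\[ \left|\EE_\PP[f] - \EE_\QQ[f]\right| \le \eta \sqrt{\Var_\QQ[f]}. \]
In particular, if $q^2 \ge \ell n^{1+\epsilon}$ for a constant $\epsilon > 0$, then no polynomial of degree at most $(\epsilon \log n)^2/16$ weakly separates $\PP$ and $\QQ$.
\end{restatable}

\noindent This contains~\cite[Theorem~2.10]{KVWX23}, which is the last assertion for degree $o(\log n/\log\log n)^2$. The ratio $\ell n/q^2$ is the right parameter, since the edge count separates the two distributions when it tends to infinity~\cite[Theorem~2.9]{KVWX23}.

\paragraph{Earlier planted-versus-planted bounds.}
The idea of bounding a second moment from below by averaging out the signal is due to~\cite{SW22}. It was first applied to testing between planted distributions by Rush, Skerman, Wein and Yang~\cite{RSWY22}. Our coefficients $w_\alpha$ are the same numbers as in~\cite[Proposition~4.2]{KVWX23}, and the use of factorization over connected components goes back to~\cite{RSWY22,KVWX23}. What we add is a closed formula for $w_\alpha$ and a coupling that bounds it. The formula replaces the triangular system and makes the factorization immediate, where~\cite[Lemma~4.4]{KVWX23} needs an induction. The coupling replaces a second induction~\cite[Lemma~4.7]{KVWX23}, and avoids the factor $(|\alpha|+1)^{|\alpha|}$ lost there.

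Two other general methods have appeared since. The orthogonal expansion of Sohn and Wein~\cite{SW25} was extended in~\cite{SGSW26} to give sharp thresholds for counting a fixed number of communities. The almost orthonormal bases of~\cite{CGGV25} allow many communities, but are analyzed for signals that are small relative to the ambient edge density. As stated, neither covers a growing number of cliques, and we know of no earlier proof of the testing bound other than the original.

\subsection{Refutation}

Let $\mathcal{R}_q$ be the set of $q$-colorable graphs on $[n]$. The next definition is also from~\cite{KVWX23}.

\begin{definition}[Weak separation of a distribution and a property]
A polynomial $f = f_n$ \emph{weakly separates} $\QQ = G(n,1/2)$ and $\mathcal{R}_q$ if $f \ge 1$ on $\mathcal{R}_q$, while $\EE_\QQ[f] = 0$ and $\EE_\QQ[f^2] = O(1)$.
\end{definition}

\begin{restatable}[Refutation lower bound]{theorem}{thmref}\label{thm:ref}
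Let $\epsilon > 0$ be a constant and $q \ge n^{2/3+\epsilon}$. Then $G(n,1/2)$ and $\mathcal{R}_q$ are not weakly separated by any polynomial of degree at most $(\epsilon \log n)^2/16$.
\end{restatable}

\noindent This contains~\cite[Theorem~2.17]{KVWX23}, where the degree is again $o(\log n/\log\log n)^2$.

\section{Testing the Number of Cliques}

This section proves the main theorem, which we recall.

\thmtesting*

\subsection{Proof overview}

Write $r = q+\ell$. The assumptions $\eta \le 1$ and $q \le n$ give
\begin{equation}\label{eq:q-large}
q \ge q^2/n \ge 4D\ell.
\end{equation}
A coloring is \emph{proper on} a graph $\beta$ if no edge of $\beta$ is monochromatic. Let $\pi_m(\beta)$ be the probability that a uniformly random $m$-coloring is proper on $\beta$; this is the normalized chromatic polynomial. For $|\beta| \le D$, a union bound gives $\pi_r(\beta) \ge 1 - D/r > 0$. We may therefore define, for $|\alpha| \le D$,
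\begin{equation}\label{eq:w}
w_\alpha = \sum_{\beta \subseteq \alpha} (-1)^{|\beta|}\, \frac{\pi_q(\beta)}{\pi_r(\beta)}.
\end{equation}
Observation (I) reduces the theorem to bounding these numbers. The change of basis in the proof is classical M\"obius inversion~\cite{Rot64}.

\begin{proposition}\label{prop:reduce}
Every polynomial $f$ of degree at most $D$ satisfies
\[ \left(\EE_\PP[f] - \EE_\QQ[f]\right)^2 \le \Var_\QQ[f] \sum_{1 \le |\alpha| \le D} w_\alpha^2. \]
\end{proposition}

\begin{proof}
Let $N_\beta(Y) = \prod_{e \in \beta} (1 - Y_e)$. Writing $Y_e = 1 - (1-Y_e)$ and expanding gives
$Y^\alpha = \sum_{\beta \subseteq \alpha} (-1)^{|\beta|} N_\beta(Y)$.
Thus the $N_\beta$ with $|\beta| \le D$ span the polynomials of degree at most $D$, and by counting dimensions they are a basis. Define a linear functional $\Lambda$ on this space by $\Lambda(N_\beta) = \pi_q(\beta)/\pi_r(\beta)$. Its value on the monomial indexed by $\alpha$ is $w_\alpha$.

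In Definition~\ref{def:MC} we have $N_\beta(Y) = N_\beta(Z) \cdot \One\{\sigma \text{ is proper on } \beta\}$ and $\EE[N_\beta(Z)] = 1$. Hence
\[ \EE_\PP[N_\beta] = \pi_q(\beta) \qquad\text{and}\qquad \EE_\QQ[N_\beta(Y) \mid Z] = \pi_r(\beta)\, N_\beta(Z). \]
By linearity, $g(Z) := \EE_\QQ[f(Y) \mid Z]$ has degree at most $D$ and satisfies $\Lambda(g) = \EE_\PP[f]$. Expand $g(Z) = \sum_{|\alpha| \le D} \hat g_\alpha Z^\alpha$. Since $\hat g_\emptyset = \EE_\QQ[f]$ and $w_\emptyset = 1$,
\[ \EE_\PP[f] - \EE_\QQ[f] = \sum_{1 \le |\alpha| \le D} \hat g_\alpha w_\alpha. \]
Conditional expectation does not increase variance, so $\sum_{\alpha \ne \emptyset} \hat g_\alpha^2 = \Var[g(Z)] \le \Var_\QQ[f]$. Now apply Cauchy--Schwarz.
\end{proof}

\subsection{Bounding $w_\alpha$}

We now use observation (II). The terms of~\eqref{eq:w} will be paired off by toggling a single edge, a device familiar from Whitney's broken-circuit theorem~\cite{Whi32}.

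\begin{lemma}\label{lem:w}
If $1 \le |\alpha| \le D$ then $w_\alpha^2 \le 4^{|\alpha|} \left(8D^2\ell/q^2\right)^{|V(\alpha)|}$.
\end{lemma}

\begin{proof}
Both $\pi_q$ and $\pi_r$ are multiplicative over vertex-disjoint unions, so the sum~\eqref{eq:w} factors over the components of $\alpha$. So does the claimed bound. We may thus assume that $\alpha$ is connected, with $v$ vertices, where $2 \le v \le D+1 \le 2D$. All colorings below are colorings of $V(\alpha)$.

\medskip\noindent\emph{Each ratio is a conditional expectation.}
A uniform $m$-coloring induces a given partition of $V(\alpha)$ into $b$ classes with probability $m^{-v}\prod_{i=0}^{b-1}(m-i)$. For an $r$-coloring $\sigma$ that uses $b$ colors, let
\[ L(\sigma) = \left(1+\frac{\ell}{q}\right)^{v} \, \prod_{i=0}^{b-1} \left(1 - \frac{\ell}{r-i}\right) \]
be the ratio of these probabilities for $m = q$ and $m = r$. Being proper depends only on the partition, so for a uniform $r$-coloring $\sigma$ and any $\beta \subseteq \alpha$,
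\begin{equation}\label{eq:cond}
\frac{\pi_q(\beta)}{\pi_r(\beta)} = \EE\left[L(\sigma) \mid \sigma \text{ is proper on } \beta\right].
\end{equation}
By~\eqref{eq:q-large} we have $r - i \ge q/2$ and $v\ell/q \le 1/2$. Hence $1 - 2v\ell/q \le L \le \exp(v\ell/q) \le 1 + 2v\ell/q$, and so $|L - 1| \le 4D\ell/q$.

\medskip\noindent\emph{One random sequence serves every $\beta$.}
Let $\sigma_1, \sigma_2, \ldots$ be independent uniform $r$-colorings, and let $\sigma_\beta$ be the first of them that is proper on $\beta$. Then $\sigma_\beta$ has the conditional law in~\eqref{eq:cond}. Since $\sum_{\beta \subseteq \alpha} (-1)^{|\beta|} = 0$, we obtain
\[ w_\alpha = \EE[S], \qquad\text{where}\quad S = \sum_{\beta \subseteq \alpha} (-1)^{|\beta|} \left(L(\sigma_\beta) - 1\right) \quad\text{and}\quad |S| \le 2^{|\alpha|} \cdot \frac{4D\ell}{q}. \]

\medskip\noindent\emph{The sum $S$ is rarely nonzero.}
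Fix a spanning tree $T$ of $\alpha$, and suppose that
\begin{itemize}
\item[(a)] at least one of $\sigma_1, \ldots, \sigma_{v-1}$ is proper on $\alpha$, and
\item[(b)] some edge $e \in T$ is monochromatic in none of $\sigma_1, \ldots, \sigma_{v-1}$.
\end{itemize}
By (a), every $\sigma_\beta$ is found among the first $v-1$ colorings. By (b), it follows that $\sigma_{\beta \cup \{e\}} = \sigma_\beta$ for every $\beta \subseteq \alpha \setminus \{e\}$. The terms of $S$ then cancel in pairs, and $S = 0$.

Condition (a) fails with probability at most $(D/r)^{v-1}$. For (b), coloring $T$ outward from a root shows that in each $\sigma_i$ the edges of $T$ are monochromatic independently, with probability $1/r$ each. So the $v-1$ events ``$e$ is monochromatic in at least one of $\sigma_1,\ldots,\sigma_{v-1}$,'' for $e \in T$, are independent, and each has probability at most $(v-1)/r \le D/r$. Thus (b) also fails with probability at most $(D/r)^{v-1}$. Altogether,
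\[ |w_\alpha| \le 2^{|\alpha|} \cdot \frac{4D\ell}{q} \cdot 2\left(\frac{D}{r}\right)^{v-1} \le 2^{|\alpha|} \cdot 8\ell \left(\frac{D}{q}\right)^{v}. \]
Squaring and using $(8\ell)^2 \le (8\ell)^v$ gives the claim.
\end{proof}

\subsection{Putting it together}

What remains is a sum of the kind that arises for a single planted clique~\cite[Section~2.4]{Hop18}. We handle the constraint $|\alpha| \le D$ with an exponential weight, as in a Chernoff bound.

\begin{lemma}\label{lem:sum}
Let $D \ge 1$ and $\rho > 0$, and suppose $\theta := \rho n \exp(3\sqrt{D}) \le 1$. Then
\[ \sum_{1 \le |\alpha| \le D} 4^{|\alpha|} \rho^{|V(\alpha)|} \le \theta^2. \]
\end{lemma}

\begin{proof}
Fix a set $V$ of $v \ge 2$ vertices and put $x = (1 + v/\sqrt{D})^{-1}$, so that $x \le \min\{1, \sqrt{D}/v\}$. Since $x^{|\alpha|-D} \ge 1$ whenever $|\alpha| \le D$,
\[ \sum_{V(\alpha) = V,\ |\alpha| \le D} 4^{|\alpha|} \;\le\; x^{-D} (1+4x)^{\binom{v}{2}} \;\le\; \exp\left(v\sqrt{D} + 2xv^2\right) \;\le\; \exp\left(3v\sqrt{D}\right). \]
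There are at most $n^v/v!$ choices of $V$, so the full sum is at most $\sum_{v \ge 2} \theta^v/v! \le \theta^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:testing}]
Lemmas~\ref{lem:w} and~\ref{lem:sum}, with $\rho = 8D^2\ell/q^2$, give $\sum_{1 \le |\alpha| \le D} w_\alpha^2 \le \eta^2$. The stated inequality follows from Proposition~\ref{prop:reduce}. If $q^2 \ge \ell n^{1+\epsilon}$ and $D = \lfloor (\epsilon \log n)^2/16 \rfloor$, then $\exp(3\sqrt{D}) \le n^{3\epsilon/4}$. Hence $\eta \le 8D^2 n^{-\epsilon/4} = o(1)$, which rules out weak separation.
\end{proof}

\section{Refuting Colorability}

We turn to the second theorem. From the previous section we need only Lemma~\ref{lem:sum}.

\thmref*

\noindent The plan, including the exponent $3/4$ below, is taken from~\cite[Section~5.2]{KVWX23}: find a distribution $\PP$ on $q$-colorable graphs under which edges, two-edge paths and triangles carry negligible signal. Only the choice of $\PP$ is new. The principle of making every graph with a leaf contribute zero also appears in~\cite{KLPR26}.

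Let $J_k$ be the $k \times k$ all-ones matrix, and set
\[ U = \begin{pmatrix} J_5 & 0 \\ 0 & J_5 \end{pmatrix} - \frac{1}{3} J_{10} - \frac{5}{3} I_{10}. \]
The diagonal entries of $U$ are $-1$, its other entries are $2/3$ or $-1/3$, and its rows sum to zero. Its eigenvalues are $0$, $10/3$ and eight copies of $-5/3$, so $\Tr(U^3) = 0$.

\begin{definition}[Quiet planting]
Let $q \ge 10$ and $t = \lfloor q/10 \rfloor$. To sample $Y \sim \PP$, give each vertex $i$ an independent uniform label $(a_i,b_i) \in [t] \times [10]$. Given the labels, draw the entries $Y_{ij} \in \{\pm 1\}$ independently, with mean $\One\{a_i = a_j\}\, U_{b_i b_j}$.
\end{definition}

\noindent Two vertices with the same label are never adjacent, so $\PP$ is supported on $\mathcal{R}_q$.

\subsection{Bounding the coefficients}

\begin{lemma}\label{lem:lambda}
For every $\alpha$, the coefficient $\lambda_\alpha := \EE_\PP[Y^\alpha]$ satisfies $|\lambda_\alpha| \le t^{-\frac{3}{4}|V(\alpha)|}$.
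\end{lemma}

\begin{proof}
Both sides factor over components, so let $\alpha$ be connected, with $v \ge 2$ vertices. Then
\[ \lambda_\alpha = t^{-(v-1)} \; \EE \prod_{\{i,j\} \in \alpha} U_{b_i b_j}. \]
The expectation is zero if $\alpha$ has a leaf, because the rows of $U$ sum to zero. It is also zero if $\alpha$ is a triangle, because $\Tr(U^3) = 0$. In every other case $v \ge 4$, and $|\lambda_\alpha| \le t^{-(v-1)} \le t^{-3v/4}$.
\end{proof}

\subsection{Putting it together}

\begin{proof}[Proof of Theorem~\ref{thm:ref}]
Let $D = \lfloor (\epsilon \log n)^2/16 \rfloor$ and $\rho = t^{-3/2}$, so that $\theta = \rho n \exp(3\sqrt{D}) = O(n^{-3\epsilon/4})$. Suppose $f = \sum_{|\alpha| \le D} \hat f_\alpha Y^\alpha$ is at least $1$ on $\mathcal{R}_q$ and has mean zero under $\QQ = G(n,1/2)$. For large $n$, Cauchy--Schwarz and Lemmas~\ref{lem:lambda} and~\ref{lem:sum} give
\[ 1 \le \EE_\PP[f] = \sum_{1 \le |\alpha| \le D} \hat f_\alpha \lambda_\alpha \le \theta \sqrt{\EE_\QQ[f^2]}. \]
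Thus $\EE_\QQ[f^2] \ge \theta^{-2} \to \infty$, and $f$ does not weakly separate $\QQ$ and $\mathcal{R}_q$.
\end{proof}

\end{document}
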